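\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\calM{\mathcal{M}}
\def\calG{\mathcal{G}}
\def\RX{\mathcal{R}}
\def\Rb{\mathbb{R}}
\def\Rbnk{\mathbb{R}^{n\times k}}
\def\iSt{\mathrm{iSt}}
\def\grad{\mathrm{grad}\,}
\def\sym{\mathrm{sym}}
\def\skw{\mathrm{skew}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\skewset{\mathrm{Skew}}
\def\symset{\mathrm{Sym}}

\begin{document}

\title{A solving-free retraction of optimal complexity for optimization on the indefinite Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving-free retraction for indefinite Stiefel manifold}
\institute{}
\maketitle

\begin{abstract}
A feasible optimization method on the indefinite Stiefel manifold $\{X\in\Rbnk: X^TAX=J\}$ needs a Riemannian gradient and a retraction. The generalized canonical metric of Tiep, An, Oanh, and Son [arXiv:2509.16113] reduces the gradient to matrix products, but the available retractions still require a linear solve, a factorization, or a matrix function. We determine when this can be avoided and at what cost. Let $\nu$ be the smaller of the numbers of positive and negative eigenvalues of $A$. For $n\ge2$, an exactly feasible polynomial retraction exists if and only if $\nu\ge1$ and $n\ge3$. Its least possible degree in the tangent vector is of order $\lceil k/\nu\rceil$, and it equals $2k/\nu+O(1)$ when $n\ge2k$. The least possible number of rounds of matrix products is $\log_2\lceil k/\nu\rceil+O(1)$. In particular, a bounded number of products suffices exactly when $k/\nu$ is bounded. On the symplectic Stiefel manifold, a bounded number always suffices. The retractions are explicit and globally defined. Together with the generalized canonical metric, they give a gradient descent method that uses only additions and multiplications, with an admissible step size independent of the dimensions. We also show that no constant metric permits such a method.
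\end{abstract}

\section{Introduction}
Eigenvalue problems for definite matrix pencils, linear response problems, and Procrustes problems with an indefinite scalar product can be written as the minimization of a smooth function over the \emph{indefinite Stiefel manifold}
\begin{equation}\label{eq:iSt}
\iSt_{A,J}(k,n):=\{X\in\Rbnk\ :\ X^TAX=J\},
\end{equation}
where $A$ is symmetric and nonsingular, and $J$ is symmetric with $J^2=I_k$; see \cite{TS24}. A positive-definite $A$ gives the orthogonal and generalized Stiefel manifolds \cite{AMS08,EAS98}. Skew-symmetric $A$ and $J$ lead to the \emph{symplectic Stiefel manifold} \cite{GSAS21}.

Each iteration of a Riemannian method on these sets has two parts. The first is the Riemannian gradient, which in general requires solving a Lyapunov equation \cite{TS24}. Tiep, An, Oanh, and Son \cite{TAOS25} asked that this equation be \emph{solving-free} and arrived at the generalized canonical metric. In one version of that metric, the Riemannian gradient is a polynomial in $X$ and the Euclidean gradient. The associated second-order geometry was developed in \cite{Sato26}.

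The second part is the retraction, which turns a tangent vector into a new feasible point. Here, nothing comparable is available. The Cayley retraction \cite{TS24} solves a linear system, the quasi-geodesic retraction \cite{TAOS25} evaluates two matrix exponentials, the polar retraction \cite{PG26} needs a matrix square root, and the indefinite QR retraction \cite{TS26} needs a factorization. Of these four, only the quasi-geodesic one is defined for all tangent vectors. The symplectic case is similar \cite{GSAS21,GSS24}.

For orthogonal matrices this is unavoidable, because a bounded polynomial curve is constant. This obstruction is one motivation for landing methods, which use matrix products alone but give up feasibility \cite{AP22}. The manifold \eqref{eq:iSt}, however, is unbounded when $A$ is indefinite, which leaves three questions. (1) When can the retraction be made solving-free as well? (2) How many matrix products does an exactly feasible step require? (3) Which metrics then give an entirely solving-free method, and does that method keep the usual convergence guarantee?

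The idea of composing exponentials of nilpotent matrices is classical. It underlies Gromov's sprays \cite{Gromov89} and the theory of flexible varieties \cite{AFKKZ13}. It is also related to Lie group integrators in coordinates of the second kind \cite{CI01} and to the unit triangular factorization of square symplectic matrices \cite{JTZ20}. The bare existence of a polynomial retraction can be approached in this way, but composing one-parameter subgroups spends at least one factor per dimension of the manifold, that is, of the order of $nk$ factors. To our knowledge, the actual cost of a polynomial retraction has not been determined.

\paragraph{Contribution}
We answer the three questions in terms of the \emph{Witt index} $\nu$ of $A$, the smaller of its numbers of positive and negative eigenvalues. First, for $\nu\ge1$ and $n\ge3$, we construct a polynomial retraction from $k/\nu+O(1)$ factors. Apart from multiplications by $A$, it costs $O(nk^2)$ flops. The same construction works on every symplectic Stiefel manifold with six factors. Second, we prove a lower bound that applies to all polynomial retractions. Together, these give our main result, Theorem~\ref{thm:main}: the least degree $d_*$ and the least number $h_*$ of rounds of matrix products satisfy
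\[
\frac{\min\{2k,n\}}{\nu}-2\ \le\ d_*\ \le\ 2\Bigl\lceil\frac k\nu\Bigr\rceil+16,
\qquad
h_*=\log_2\Bigl\lceil\frac k\nu\Bigr\rceil+O(1).
\]
Third, we show that for $n\ge3$ the manifold \eqref{eq:iSt} has either a constant metric with a polynomial gradient or a polynomial retraction, and never both. Hence the passage to a point-dependent metric in \cite{TAOS25} is necessary. Finally, we obtain a gradient descent method without any division, whose step size bound does not involve $n$, $k$, or $\nu$.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the setting and the computational model. The retraction is constructed in Section~\ref{sec:construction}. Its optimality and the consequence for metrics are proved in Section~\ref{sec:optimal}. Section~\ref{sec:descent} treats accuracy and convergence, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
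The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle P,Q\rangle=\tr(P^TQ)$. The symmetric and skew-symmetric parts of a square matrix $C$ are $\sym(C)$ and $\skw(C)$, and the corresponding spaces of $m\times m$ matrices are $\symset(m)$ and $\skewset(m)$. We write $[D,G]=DG-GD$ for a commutator and $[P\;\;Q]$ for a block row. Constants hidden in $O(\cdot)$ are absolute.

\section{Preliminaries}\label{sec:prelim}
We consider $\calM=\{X\in\Rbnk:X^TAX=J\}$, where $1\le k\le n$ and $A$ is nonsingular with $A^T=\eps A$, in two cases.
\begin{itemize}
\item[(I)] $\eps=1$ and $\calM=\iSt_{A,J}(k,n)$ is nonempty. We may replace $(A,J)$ by $(-A,-J)$ and multiply $X$ on the right by a fixed orthogonal matrix. We therefore assume that $A$ has $p$ positive and $\nu\le p$ negative eigenvalues, and that $J=\diag(I_{k_+},-I_{k_-})$. Then $k_+\le p$ and $k_-\le\nu$ by \cite[Lem.~2.1]{TS24}.
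\item[(S)] $\eps=-1$, $n$ and $k$ are even, and $J=\left[\begin{smallmatrix}0&I_{k/2}\\-I_{k/2}&0\end{smallmatrix}\right]$.
\end{itemize}
In both cases $J^{-1}=J^T=\eps J$, and $\calM$ is a closed embedded submanifold with
\[
T_X\calM=\{Z\in\Rbnk\ :\ X^TAZ+Z^TAX=0\};
\]
see \cite{GSAS21,PG26,TS24}. In case (I), its dimension is $nk-\frac12k(k+1)$, which is positive for $n\ge2$.

A \emph{retraction} is a smooth map $(X,Z)\mapsto\RX_X(Z)$ from the tangent bundle to $\calM$ such that $t\mapsto\RX_X(tZ)$ starts at $X$ with velocity $Z$. We call it \emph{polynomial} if its entries are polynomials in the entries of $X$ and $Z$. Its \emph{degree} always means the degree in $Z$.

\begin{definition}\label{def:program}
A \emph{solving-free program} starts from $X$, $Z$, and constants depending only on $A$ and $J$. At any time it may apply affine maps with constant coefficients to the available entries, for instance to add, transpose, or extract blocks. In one \emph{round}, it multiplies any number of pairs of matrices that were available before that round. We denote by $h_*$ the least number of rounds of a program that computes a retraction on $\calM$, and by $d_*$ the least degree of a polynomial retraction.
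\end{definition}

A round at most doubles the degree, so
\begin{equation}\label{eq:depth}
2^{h_*}\ge d_*.
\end{equation}
The model is generous, which strengthens lower bounds. For the upper bounds we also count individual products and flops.

Next, for matrices $P$ and $Q$ of equal size with $n$ rows, put
\[
Q\wedge P:=QP^T-\eps PQ^T .
\]
This matrix lies in $\mathcal S:=\{S\in\Rb^{n\times n}:S^T=-\eps S\}$. For $S\in\mathcal S$, the matrix $\Omega=SA$ satisfies $\Omega^TA+A\Omega=0$, and hence
\begin{equation}\label{eq:isometry}
(\e^{\Omega})^TA\,\e^{\Omega}=A.
\end{equation}
The following representation of tangent vectors is the one behind the Cayley retractions of \cite{GSAS21,TS24}.

\begin{lemma}\label{lem:generator}
For $X\in\calM$ and $Z\in T_X\calM$, the matrix
\begin{equation}\label{eq:Y}
Y:=\bigl(Z-\tfrac12XJ^TX^TAZ\bigr)J^T
\end{equation}
satisfies $(Y\wedge X)AX=Z$.
\end{lemma}

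{\it Proof}
Let $H=X^TAZ$, so that $Z^TAX=-H$ and $H^T=-\eps H$. Since $J^2=\eps I_k$, we get $Y^TAX=J(-H-\frac12H^TJ^2)=-\frac12JH$. Therefore
$(Y\wedge X)AX=YJ-\eps XY^TAX=Z-\frac12XJ^TH+\frac12XJ^TH=Z$.
\qed

\section{A polynomial retraction}\label{sec:construction}
With $S=Y\wedge X$, the curve $\e^{tSA}X$ is feasible and has initial velocity $Z$. It would be polynomial if $SA$ were nilpotent. We therefore split $S$ into few summands with this property. The splitting must be linear in $Z$ and polynomial in $X$.

Call $(W,B)\in\Rb^{n\times m}\times\Rb^{n\times m}$ an \emph{isotropic pair} if $W^TAW=W^TAB=0$. For such a pair, $\Omega=(B\wedge W)A$ satisfies $\Omega W=0$ and $\Omega^2=-\eps W(B^TAB)W^TA$. Thus $\Omega^3=0$, and
\begin{equation}\label{eq:E}
E(W,B):=\e^{\Omega}=I_n+[B\;\;W]\begin{bmatrix}0&I_m\\-\eps I_m&-\frac{\eps}{2}B^TAB\end{bmatrix}[B\;\;W]^TA.
\end{equation}
These are block versions of the Eichler--Siegel transformations \cite{HO89}.

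In this section, we assume either case (S), or case (I) with $\nu\ge1$ and $n\ge3$, so that $p\ge2$. The block size $m$ and the number of blocks $s$ are
\[
m:=\begin{cases}\min\{k,\nu,\lfloor p/2\rfloor\}&\text{in case (I)},\\ k/2&\text{in case (S)},\end{cases}
\qquad s:=\lceil k/m\rceil .
\]
In case (S) we have $s=2$, and in case (I) we have
\begin{equation}\label{eq:s}
s\le\lceil k/\nu\rceil+4 .
\end{equation}
This is clear if $m\in\{k,\nu\}$. Otherwise $m\ge p/3$, and $k/m\le 3k/p\le k/\nu+4$ because $\nu\le p$ and $k\le2p$.

We fix, once and for all, \emph{anchors} $U,V\in\Rb^{n\times m}$ with
\[
U^TAU=V^TAV=0,\qquad U^TAV=I_m .
\]
In case (I) we also fix $F\in\Rb^{n\times m}$ with $F^TAF=I_m$ and $U^TAF=V^TAF=0$. In case (S), any point $[U\;\;V]\in\calM$ will do. In case (I), since $2m\le p$ and $m\le\nu$, there is a matrix $[F_1\;\;F_2\;\;F]$ whose Gram matrix with respect to $A$ is $\diag(I_m,-I_m,I_m)$. We then take $U=F_1+F_2$ and $V=\frac12(F_1-F_2)$. Finding anchors is thus the same kind of task as finding a feasible initial point.

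\subsection{Splitting into isotropic pairs}
The matrix
\[
\Pi:=I_n-VU^TA-\eps UV^TA
\]
satisfies $\Pi U=\Pi V=0$, $U^TA\Pi=V^TA\Pi=0$, and $\Pi^2=\Pi$. In case (I), also $\Pi F=F$. For $S\in\mathcal S$, we keep track of two blocks,
\[
\pi(S):=\Pi S\Pi^T,\qquad \chi(S):=U^TASAV .
\]
Once both have been removed, two isotropic pairs are enough.

\begin{lemma}\label{lem:close}
Let $S\in\mathcal S$ satisfy $\pi(S)=0$ and $\chi(S)=0$, and set
\[
B_U:=\tfrac12(I_n+\Pi)SAV,\qquad B_V:=\tfrac{\eps}{2}(I_n+\Pi)SAU .
\]
Then $(U,B_U)$ and $(V,B_V)$ are isotropic pairs, and $S=B_U\wedge U+B_V\wedge V$.
\end{lemma}

{\it Proof}
Multiply $S$ on the left by $I_n=\Pi+VU^TA+\eps UV^TA$ and on the right by the transpose $I_n=\Pi^T+\eps AUV^T+AVU^T$. Three of the nine terms vanish, because $\pi(S)=0$, $\chi(S)=0$, and $V^TASAU=-\eps\chi(S)^T=0$. The other six give
\[
S=Q_U\wedge U+UK_UU^T+Q_V\wedge V+VK_VV^T,
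\]
where $Q_U=\Pi SAV$, $K_U=\eps V^TASAV$, $Q_V=\eps\Pi SAU$, and $K_V=\eps U^TASAU$. The first expression for $I_n$ also yields $SAV=Q_U+UK_U$ and $\eps SAU=Q_V+VK_V$. Hence
\begin{equation}\label{eq:BUBV}
B_U=Q_U+\tfrac12UK_U,\qquad B_V=Q_V+\tfrac12VK_V .
\end{equation}
In particular, $U^TAB_U=V^TAB_V=0$. The formula for $S$ follows from $K_U^T=-\eps K_U$ and $K_V^T=-\eps K_V$.
\qed

To remove $\pi(S)$, we lift $m$ columns at a time to an isotropic matrix. For $m=1$, this is the usual paraboloid parametrization of the light cone.

\begin{lemma}\label{lem:lift}
Let $P,Q\in\Rb^{n\times m}$ satisfy $\Pi P=P$ and $\Pi Q=Q$. Then
\begin{equation}\label{eq:lift}
W:=U+P-\tfrac12VP^TAP,\qquad B:=Q-VP^TAQ
\end{equation}
form an isotropic pair with $\pi(B\wedge W)=Q\wedge P$ and $\chi(B\wedge W)=-P^TAQ$. We call it the \emph{lift} of $(P,Q)$.
\end{lemma}

{\it Proof}
The matrices $P$ and $Q$ are $A$-orthogonal to $U$ and $V$. For $H=P^TAP$ we have $H^T=\eps H$, and so
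\[
W^TAW=H-\tfrac12H-\tfrac{\eps}{2}H^T=0,\qquad W^TAB=P^TAQ-P^TAQ=0 .
\]
The formula for $\pi$ follows from $\Pi W=P$ and $\Pi B=Q$. The formula for $\chi$ follows from $U^TAB=-P^TAQ$, $W^TAV=I_m$, and $B^TAV=0$.
\qed

It remains to change $\chi(S)$ arbitrarily without affecting $\pi(S)$, and with a number of pairs that does not grow with $m$. We do this with commutators. Variant (a) of the next lemma suffices for the main theorem. Variant (b) is needed only in Section~\ref{sec:descent}.

\begin{lemma}\label{lem:comm}
There are matrices $D_1,\dots,D_r\in\symset(m)$ with $\|D_l\|\le1$ and linear maps $G_l:\skewset(m)\to\symset(m)$ such that
\[
K=\sum_{l=1}^r[D_l,G_l(K)],\qquad \|G_l(K)\|_F\le\kappa\|K\|_F
\]
for all $K\in\skewset(m)$, in either of the following variants:
\begin{itemize}
\item[(a)] $r=1$ and $\kappa=m$, at a cost of $O(m^2)$ flops;
\item[(b)] $r$ and $\kappa$ are absolute constants, at a cost of $O(m^2\log(2m))$ flops.
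\end{itemize}
\end{lemma}

{\it Proof}
(a) Take $D_1=\diag(1,\dots,m)/m$. Let $G_1(K)$ have zero diagonal and off-diagonal entries $\frac{m}{i-j}K_{ij}$.

(b) We may assume $m\ge2$. We use Kassabov's theorem \cite[Thm.~3 and Sect.~1]{Kas07}, stated in terms of Kazhdan constants. It gives absolute constants $q_0$ and $\theta>0$ such that the symmetric group on $m$ letters has an explicit generating set of size at most $q_0$ with the following property. In every orthogonal representation without nonzero fixed vectors, each vector $v$ is moved by at least $\theta\|v\|$ by some generator.

Conjugation by permutation matrices fixes no nonzero $K\in\skewset(m)$, as one sees from the transpositions. Moreover, every permutation is a product of two permutations of order at most two. We thus obtain $q=2q_0$ symmetric permutation matrices $D_1,\dots,D_q$, with repetitions allowed, such that
\[
\max_l\|[D_l,K]\|_F=\max_l\|D_lKD_l-K\|_F\ge\tfrac{\theta}{2}\|K\|_F .
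\]
The operator $\mathcal D(K)=\sum_l[D_l,[D_l,K]]$ on $\skewset(m)$ is self-adjoint, and $\langle K,\mathcal D(K)\rangle=\sum_l\|[D_l,K]\|_F^2$. Hence the spectrum of $\mathcal T=\mathrm{id}-\mathcal D/(4q)$ lies in $[0,1-\gamma]$, where $\gamma=\theta^2/(16q)$. Put
\[
j=\lceil\gamma^{-1}\ln m\rceil,\qquad H=\frac1{4q}\sum_{i=0}^{j-1}\mathcal T^i(K),\qquad G_l(K)=[D_l,H]\quad(1\le l\le q).
\]
Each $G_l(K)$ is symmetric and has Frobenius norm at most $\|K\|_F/(2q\gamma)$. Furthermore, $\sum_{l\le q}[D_l,G_l(K)]=\mathcal D(H)=K-\mathcal T^j(K)$. The remainder $\mathcal T^j(K)$ has norm at most $\|K\|_F/m$, and we represent it exactly by one more commutator using (a). Each application of $\mathcal T$ costs $O(m^2)$ flops.
\qed

\begin{lemma}\label{lem:aux}
For every $C\in\Rb^{m\times m}$, there are isotropic pairs $(W_l,B_l)$, $0\le l\le r$, with $W_l$ constant and $B_l$ linear in $C$, such that $S=\sum_{l=0}^rB_l\wedge W_l$ satisfies $\pi(S)=0$ and $\chi(S)=C$.
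\end{lemma}

{\it Proof}
Set $D_0=I_m$, and write $G_l=G_l(\skw(C))$ for $l\ge1$.

In case (I), put $G_0=C-\sum_{l\ge1}D_lG_l$, and let $(W_l,B_l)$ be the lift of $(FD_l,-FG_l)$. Lemma~\ref{lem:lift} gives $\chi(S)=\sum_{l\ge0}D_lG_l=C$ and
\[
\pi(S)=-2F\,\skw\Bigl(\sum_{l\ge0}G_lD_l\Bigr)F^T .
\]
This vanishes because $\sum_{l\ge0}G_lD_l=C-\sum_{l\ge1}[D_l,G_l]=\sym(C)$.

In case (S), put $G_0=\frac12C-\sum_{l\ge1}D_lG_l$. This matrix is symmetric, since $\skw(D_lG_l)=\frac12[D_l,G_l]$ for $l\ge1$. Let $W_l=U+VD_l$ and $B_l=W_lG_l$. Then $W_l^TAW_l=D_l-D_l=0$, so the pairs are isotropic, and $B_l\wedge W_l=2W_lG_lW_l^T$. Hence $\pi(S)=0$ and $\chi(S)=2\sum_{l\ge0}D_lG_l=C$.
\qed

The three steps are assembled in Algorithm~\ref{alg:split}. Its inputs are padded with zero columns so that they consist of $s$ blocks of width $m$.

\begin{algorithm}[htbp]
\caption{Splitting of $S=Y\wedge X$ into isotropic pairs}\label{alg:split}
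\begin{algorithmic}[1]
\REQUIRE $X=[X_1\;\cdots\;X_s]$ and $Y=[Y_1\;\cdots\;Y_s]$ with blocks in $\Rb^{n\times m}$.
\ENSURE Isotropic pairs $(W_i,B_i)$, $i=1,\dots,N$, where $N=s+r+3$.
\STATE For $j=1,\dots,s$, let $(W_j,B_j)$ be the lift \eqref{eq:lift} of $(P_j,Q_j)=(\Pi X_j,\Pi Y_j)$.
\STATE Take the next $r+1$ pairs from Lemma~\ref{lem:aux} with $C=\chi(S)+\sum_{j=1}^sP_j^TAQ_j$.
\STATE Take the last two pairs from Lemma~\ref{lem:close} applied to $S'=S-\sum_{i=1}^{N-2}B_i\wedge W_i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:split}
For any $s\ge1$ and any $X,Y\in\Rb^{n\times sm}$, Algorithm~\ref{alg:split} returns isotropic pairs with $\sum_{i=1}^NB_i\wedge W_i=Y\wedge X$. Each $W_i$ is a polynomial in $X$ alone, and each $B_i$ is polynomial in $X$ and linear in $Y$.
\end{proposition}

{\it Proof}
We have $\pi(S)=\sum_jQ_j\wedge P_j$. By Lemma~\ref{lem:lift}, subtracting the first $s$ terms from $S$ leaves a matrix with $\pi=0$ and $\chi=C$. By Lemma~\ref{lem:aux}, we then get $\pi(S')=0$ and $\chi(S')=0$, so Lemma~\ref{lem:close} applies. The dependence on $X$ and $Y$ can be read off from the formulae.
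\qed

\subsection{The retraction and its evaluation}
With $Y$ from \eqref{eq:Y} and the pairs from Algorithm~\ref{alg:split}, we define
\begin{equation}\label{eq:retraction}
\RX^{\mathrm{poly}}_X(Z):=E(W_N,B_N)\cdots E(W_1,B_1)\,X .
\end{equation}
Here we use variant (a) of Lemma~\ref{lem:comm}, so that $N=s+4$. To evaluate this product in few rounds, we use an analogue of the compact WY representation \cite{SVL89}.

\begin{lemma}\label{lem:product}
Let $L_i\in\Rb^{n\times2m}$ and $M_i\in\Rb^{2m\times2m}$ for $i=1,\dots,N$. Put $L=[L_1\;\cdots\;L_N]$ and $M=\diag(M_1,\dots,M_N)$, and let $\Lambda$ be the strictly block lower triangular part of $L^TAL$. Then
\[
(I_n+L_NM_NL_N^TA)\cdots(I_n+L_1M_1L_1^TA)=I_n+L(I-M\Lambda)^{-1}ML^TA .
\]
Moreover, $(I-M\Lambda)^{-1}=\prod_{j=0}^{h-1}\bigl(I+(M\Lambda)^{2^j}\bigr)$ whenever $2^h\ge N$.
\end{lemma}

{\it Proof}
Apply the factors successively to $x\in\Rb^n$. After $i$ factors, the result is $x+\sum_{j\le i}L_jy_j$, where $y_i=M_iL_i^TA(x+\sum_{j<i}L_jy_j)$. The stacked vector $y$ therefore solves $y=ML^TAx+M\Lambda y$. Both claims follow because $(M\Lambda)^N=0$.
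\qed

\begin{theorem}\label{thm:construction}
The map \eqref{eq:retraction} is a globally defined polynomial retraction on $\calM$ of degree at most $2s+8$. It can be evaluated without division in either of two ways:
\begin{itemize}
\item[i)] with $O(nk^2)$ flops and $O(1)$ products of $A$ with $n\times O(k)$ matrices;
\item[ii)] with $2h+O(1)$ matrix products arranged in $h+O(1)$ rounds, where $h=\lceil\log_2(s+4)\rceil$ and all matrices other than $A$ have $O(nk)$ entries.
\end{itemize}
\end{theorem}

{\it Proof}
By \eqref{eq:isometry}, every factor preserves $A$, so $\RX^{\mathrm{poly}}_X(Z)\in\calM$. By Proposition~\ref{prop:split}, each $\Omega_i=(B_i\wedge W_i)A$ is linear in $Z$. Hence
$\RX^{\mathrm{poly}}_X(tZ)=\e^{t\Omega_N}\cdots\e^{t\Omega_1}X$.
This curve starts at $X$ with velocity $\sum_i\Omega_iX=(Y\wedge X)AX=Z$ by Lemma~\ref{lem:generator}. By \eqref{eq:E}, each factor is a polynomial of degree at most two in $Z$, which gives the bound $2N=2s+8$.

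We turn to the cost. The matrices $\Pi$, $S$, and $S'$ are never formed; they are applied through their factors of width $O(k)$. All $P_j^TAP_j$ and $P_j^TAQ_j$ are obtained at once as diagonal blocks of $(\Pi X)^TA\,[\Pi X\;\;\Pi Y]$. After these blocks are placed side by side, one multiplication by $V$ gives all lifts. Steps 2 and 3 need $O(1)$ further products. Hence $O(1)$ products yield $L$, $L^TA$, $M$, and $\Lambda$, where $L_i=[B_i\;\;W_i]$ and $M_i$ is the middle matrix in \eqref{eq:E}. The matrix $L$ has $2mN\le2(k+5m)\le12k$ columns, so this stage meets the bounds in both i) and ii).

For i), apply the $N$ factors one after another, at $O(nmk)$ flops each. For ii), set $\Theta=M\Lambda$ and $H=ML^TAX$. Repeat the simultaneous update $(H,\Theta)\leftarrow(H+\Theta H,\Theta^2)$ exactly $h$ times, and return $X+LH$. This is \eqref{eq:retraction} by Lemma~\ref{lem:product}.
\qed

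\begin{corollary}\label{cor:symplectic}
Every symplectic Stiefel manifold has a polynomial retraction that is computed with $O(1)$ matrix products and, apart from multiplications by $A$, with $O(nk^2)$ flops. Moreover, $d_*\le4$.
\end{corollary}

{\it Proof}
The first claim is Theorem~\ref{thm:construction} with $s=2$. For the second, note that Proposition~\ref{prop:split} holds for every $m$ for which anchors exist. Take $m=n/2$ and let $[U\;\;V]$ be a symplectic basis of $\Rb^n$. Then $\Pi=0$, so the pairs from step 1 have $B_j=0$. By \eqref{eq:BUBV} and the proof of Lemma~\ref{lem:aux}, each of the other four pairs has the form $(W,WG)$. Thus $B^TAB=0$, and the corresponding factor \eqref{eq:E} is affine in $Z$.
\qed

\section{Optimality of the polynomial retraction}\label{sec:optimal}
We now show that the ratio $k/\nu$ governs every polynomial retraction in case (I), whatever its form. The key fact is that a polynomial curve of degree $d$ on $\calM$ can involve at most $\nu d$ directions of $\Rb^n$. The proof uses the Hankel operator of the curve, as in linear systems theory \cite{Kai80}.

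\begin{lemma}\label{lem:rank}
In case (I), let $\Gamma(t)=\sum_{i=0}^dt^i\Gamma_i$ satisfy $\Gamma(t)^TA\Gamma(t)=J$ for all $t\in\Rb$. Then
$\rank\,[\Gamma_1\;\cdots\;\Gamma_d]\le\nu d$.
\end{lemma}

{\it Proof}
After a change of basis in $\Rb^n$, we may assume $A=\diag(I_p,-I_\nu)$. For $u=(u_1,\dots,u_d)\in(\Rb^k)^d$, put
\[
u(t)=\sum_{j=1}^dt^{-j}u_j,\qquad y(t)=\Gamma(t)u(t)=\begin{bmatrix}y_+(t)\\y_-(t)\end{bmatrix},\qquad y_-(t)\in\Rb^\nu .
\]
Then $y$ is a Laurent polynomial whose highest power is at most $t^{d-1}$. Let $\varphi(u)\in\Rb^{\nu d}$ collect the coefficients of $t^0,\dots,t^{d-1}$ in $y_-$. The map $\varphi$ is linear.

Suppose that $\varphi(u)=0$. Then $y_-(t)\to0$ as $t\to\infty$, and the constraint gives
\[
\|y_+(t)\|^2=\|y_-(t)\|^2+u(t)^TJu(t)\longrightarrow0 .
\]
So $y$ contains only negative powers of $t$. In particular, its constant coefficient $\sum_{j=1}^d\Gamma_ju_j$ is zero. We have shown that $\ker\varphi\subseteq\ker\,[\Gamma_1\;\cdots\;\Gamma_d]$, and the claim follows from $\rank\,\varphi\le\nu d$.
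\qed

Next, we choose a velocity for which $\Gamma_1$ and $\Gamma_2$ together must have large rank.

\begin{proposition}\label{prop:lower}
In case (I) with $\nu\ge1$, every $X\in\calM$ has a tangent vector $Z$ such that any polynomial curve on $\calM$ starting at $X$ with velocity $Z$ has degree
\[
d\ge\frac{\min\{2k,n\}}{\nu}-2 .
\]
If $J=I_k$ and $p\ge2k$, then $d\ge2k/\nu$.
\end{proposition}

{\it Proof}
Put $a=\min\{k_+,p-k_+\}$ and $b=\lfloor(k_+-a)/2\rfloor$. Let $X'$ consist of the first $a$ columns of $X$, and let $X''$ consist of the next $2b$ columns. The $A$-orthogonal complement of the range of $X$ contains a positive-definite subspace of dimension $p-k_+$. Hence there is $Z'\in\Rb^{n\times a}$ with $X^TAZ'=0$ and $Z'^TAZ'=I_a$. With a nonsingular $K\in\skewset(2b)$, set
\[
Z=[Z'\;\;X''K\;\;0]\in\Rbnk .
\]
Then $X^TAZ$ is skew-symmetric, so $Z\in T_X\calM$.

Let $\Gamma(t)=X+tZ+t^2\Gamma_2+\cdots$ be a curve of degree $d$ on $\calM$, and let $\Gamma_2'$ consist of the first $a$ columns of $\Gamma_2$. The coefficient of $t^2$ in the constraint gives $\sym(X'^TA\Gamma_2')=-\frac12I_a$, so $X'^TA\Gamma_2'$ is nonsingular. Consequently,
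\[
[Z'\;\;X''\;\;X']^TA\,[Z'\;\;X''K\;\;\Gamma_2']=\begin{bmatrix}I_a&0&*\\0&K&*\\0&0&X'^TA\Gamma_2'\end{bmatrix}
\]
is nonsingular. Lemma~\ref{lem:rank} now yields $\nu d\ge\rank\,[Z\;\;\Gamma_2]\ge2a+2b$.

If $a=k_+$, then $2a+2b=2k_+\ge2k-2\nu$. This includes the case $J=I_k$, $p\ge2k$, where $2k_+=2k$. Otherwise $a=p-k_+$, and $2a+2b\ge a+k_+-1=p-1\ge n-2\nu$.
\qed

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\iSt_{A,J}(k,n)$ be nonempty, let $n\ge2$, and let $\nu$ be the Witt index of $A$. A polynomial retraction exists if and only if $\nu\ge1$ and $n\ge3$. In that case,
\begin{gather*}
\frac{\min\{2k,n\}}{\nu}-2\ \le\ d_*\ \le\ 2\Bigl\lceil\frac k\nu\Bigr\rceil+16,\\
\log_2\Bigl\lceil\frac k\nu\Bigr\rceil-2\ \le\ h_*\ \le\ \log_2\Bigl\lceil\frac k\nu\Bigr\rceil+O(1),
\end{gather*}
and the retraction \eqref{eq:retraction} meets both upper bounds.
\end{theorem}

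{\it Proof}
If $\nu=0$, Lemma~\ref{lem:rank} shows that every polynomial curve on $\calM$ is constant. If $n=2$ and $\nu=1$, then in suitable coordinates each column $(\xi(t),\zeta(t))^T$ of such a curve satisfies $\xi\zeta=\pm1$, so it is again constant. Since $\dim\calM>0$, there is no polynomial retraction in either case.

In the remaining cases, existence and the upper bounds follow from Theorem~\ref{thm:construction} and \eqref{eq:s}. The lower bound on $d_*$ follows by applying Proposition~\ref{prop:lower} to the curve $t\mapsto\RX_X(tZ)$. Since $d_*$ is a positive integer and $\min\{2k,n\}\ge k$, we have
\[
d_*\ge\max\{1,\lceil k/\nu\rceil-2\}\ge\tfrac13\lceil k/\nu\rceil .
\]
The lower bound on $h_*$ now follows from \eqref{eq:depth}.
\qed

\begin{remark}
\begin{itemize}
\item The lower bounds use a single ray $t\mapsto tZ$ at a single point, and a polynomial that is feasible for small $t>0$ is feasible for all $t$. They therefore remain valid for locally defined retractions, and also when arbitrary functions of $X$, such as its factorizations, are supplied for free.
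\item The Cayley, quasi-geodesic, polar, and indefinite QR retractions all keep their columns in the range of $[X\;\;Z]$. If $J=I_k$ and $p>k$, then $A$ is positive definite on this range for some $Z\ne0$. A polynomial retraction must then leave this range, and the anchors supply the extra directions.
\end{itemize}
\end{remark}

The retraction also gives information about metrics. A Riemannian metric $g$ defines a linear map $\calG_X$ from $\Rbnk$ onto $T_X\calM$ by $g_X(\calG_X(H),Z)=\langle H,Z\rangle$ for all $Z\in T_X\calM$. Thus $\grad f(X)=\calG_X(\nabla f(X))$. We say that $g$ \emph{has a polynomial gradient} if $\calG_X$ is a polynomial in $X$. The second version of the generalized canonical metric in \cite[Sect.~3]{TAOS25} has this property. With a parameter $\rho>0$, its gradient map is
\begin{equation}\label{eq:gcgrad}
\calG_X(H)=\rho\,XJ\,\skw(JX^TH)+(I_n-XJX^TA)(I_n-XJX^TA)^TH .
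\end{equation}

\begin{proposition}\label{prop:metric}
Assume case (S), or case (I) with $\nu\ge1$ and $n\ge3$. If a Riemannian metric satisfies $g_X(Z,Z)\ge\lambda\|Z\|_F^2$ on the whole tangent bundle for some $\lambda>0$, then it does not have a polynomial gradient.
\end{proposition}

{\it Proof}
From $\lambda\|\calG_X(H)\|_F^2\le\langle H,\calG_X(H)\rangle$, we see that $\calG_X$ has norm at most $1/\lambda$. Suppose that it is polynomial in $X$, and let $\Gamma(t)=\RX^{\mathrm{poly}}_X(tZ)$. Then $\calG_{\Gamma(t)}$ is a bounded polynomial in $t$ and hence constant. Its range $T_{\Gamma(t)}\calM$ therefore contains $Z$, that is, $\Gamma(t)^TAZ+Z^TA\Gamma(t)=0$. Differentiating at $t=0$ gives $Z^TAZ=0$ for every $Z\in T_X\calM$.

This is impossible. In case (I) with $k<n$, take $Z=ze_1^T$, where $X^TAz=0$ and $z^TAz\ne0$. In case (I) with $k=n$, take $Z=XJ(e_1e_2^T-e_2e_1^T)$. In case (S), take $Z=X\,\diag(I_{k/2},-I_{k/2})$. Each of these vectors is tangent and has $Z^TAZ\ne0$.
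\qed

\begin{corollary}\label{cor:alternative}
For $n\ge3$, exactly one of the following holds on $\iSt_{A,J}(k,n)$:
\begin{itemize}
\item[i)] some metric $\tr(Z_1^T\mathbf MZ_2)$ with a constant symmetric positive-definite $\mathbf M$ has a polynomial gradient;
\item[ii)] there is a polynomial retraction.
\end{itemize}
The first holds when $A$ is definite, and the second when $A$ is indefinite.
\end{corollary}

{\it Proof}
If $\nu=0$, then $J=I_k$, and the choice $\mathbf M=A$ gives the known formula $\calG_X(H)=A^{-1}H-X\,\sym(X^TH)$, which is polynomial in $X$. The rest follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:metric}.
\qed

\section{A solving-free gradient descent method}\label{sec:descent}
A retraction whose second-order term grows with the dimensions would force short steps. We avoid this with two changes to \eqref{eq:retraction}, under the assumptions of Section~\ref{sec:construction}. We use variant (b) of Lemma~\ref{lem:comm}, and we run Algorithm~\ref{alg:split} separately on each pair of blocks $(X_j,Y_j)$. Let $\Phi_j$ be the product of the $r+4$ factors \eqref{eq:E} obtained from the $j$th block, and set
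\[
\widehat{\RX}_X(Z):=\Phi_s\cdots\Phi_1X .
\]
Since $Y\wedge X=\sum_jY_j\wedge X_j$, the proof of Theorem~\ref{thm:construction} shows that this is a polynomial retraction. It has $(r+4)s=O(s)$ factors, and the blocks can be split in parallel. Hence it has degree $O(s)$, the flop count in i) still holds, and it needs $\log_2s+O(1)$ rounds.

\begin{proposition}\label{prop:second}
For every $\beta\ge1$, there is $c\ge1$, depending only on $\beta$, with the following property. If $A$, the anchors, and $X\in\calM$ have spectral norm at most $\beta$, then
\[
\|\widehat{\RX}_X(Z)-X-Z\|_F\le c\,\|Z\|_F^2\quad\text{for all }Z\in T_X\calM\text{ with }\|Z\|_F\le1/c .
\]
\end{proposition}

{\it Proof}
We write $\lesssim$ for inequalities up to a factor depending only on $\beta$. Put $\eta=\|Y\|_F$ and $\eta_j=\|Y_j\|_F$, so that $\eta\lesssim\|Z\|_F$ and $\sum_j\eta_j^2=\eta^2$. We may assume that $\eta$ is positive and sufficiently small in terms of $\beta$.

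Every pair $(W,B)$ of the $j$th block has $\|W\|\lesssim1$. The matrix $B$ arises from $Y_j$ through a bounded number of sums, transpositions, maps $G_l$, and multiplications by matrices of spectral norm $\lesssim1$. Thus $\|B\|_F\lesssim\eta_j$. Since $r$ is an absolute constant, \eqref{eq:E} and Proposition~\ref{prop:split} give
\[
\Phi_j=I_n+\Omega_j+\Delta_j,\qquad \Omega_j=(Y_j\wedge X_j)A,\qquad\|\Delta_j\|_F\lesssim\eta_j^2 .
\]
Because $\sum_j\Omega_jX=Z$, it suffices to show that
\begin{equation}\label{eq:goal}
\Bigl\|\Phi_s\cdots\Phi_1-I_n-\sum_{j=1}^s\Omega_j\Bigr\|_F\lesssim\eta^2 .
\end{equation}
In case (S) this is immediate, because $s=2$.

In case (I), consider $\Psi_{j,i}=(I_n+\Omega_j)\cdots(I_n+\Omega_i)$ for $i\le j$. We apply Lemma~\ref{lem:product} with
\[
L_l=[Y_l\;\;\eta X_l],\qquad M_l=\frac1\eta\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},\qquad i\le l\le j .
\]
Then $\|L\|\lesssim\eta$, $\|M\|=1/\eta$, and $LML^TA=\sum_{l=i}^j\Omega_l$. Since $J$ is diagonal, $X_l^TAX_{l'}=0$ for $l\ne l'$. The other entries of $\Lambda$ occupy distinct positions of $Y^TAY$, $\eta Y^TAX$, and $\eta X^TAY$. Hence $\|\Lambda\|_F\lesssim\eta^2$, so $\|M\Lambda\|\le\frac12$ and
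\[
\Bigl\|\Psi_{j,i}-I_n-\sum_{l=i}^j\Omega_l\Bigr\|_F=\bigl\|L(I-M\Lambda)^{-1}M\Lambda ML^TA\bigr\|_F\lesssim\eta^2 .
\]
Together with $\|LML^TA\|\lesssim\eta$, this gives $\|\Psi_{j,i}\|\le2$ for all $i\le j$. Expanding $\Phi_s\cdots\Phi_1$ in the $\Delta_j$, we obtain
\[
\|\Phi_s\cdots\Phi_1-\Psi_{s,1}\|_F\le2\Bigl(\prod_{j=1}^s(1+2\|\Delta_j\|_F)-1\Bigr)\lesssim\eta^2 .
\]
The last two displays imply \eqref{eq:goal}.
\qed

In case (I), we combine $\widehat{\RX}$ with the generalized canonical gradient \eqref{eq:gcgrad} and iterate
\begin{equation}\label{eq:iteration}
X^{(j+1)}=\widehat{\RX}_{X^{(j)}}\bigl(-\tau\,\calG_{X^{(j)}}(\nabla f(X^{(j)}))\bigr).
\end{equation}
Given the Euclidean gradient, a step consists only of additions and multiplications. With Proposition~\ref{prop:second} at hand, the analysis follows the standard argument of \cite{BAC19}. Below, $\|\cdot\|_X$ is the norm of the generalized canonical metric.

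\begin{theorem}\label{thm:descent}
Assume case (I) with $\nu\ge1$ and $n\ge3$. Let $f$ be continuously differentiable on $\Rbnk$, let $X^{(0)}\in\calM$, and put $\mathcal L=\{X\in\calM:f(X)\le f(X^{(0)})\}$. Suppose that $\beta\ge1$ bounds
\begin{itemize}
\item $\rho$ and the spectral norms of $A$ and the anchors,
\item $\|X\|$ and $\|\nabla f(X)\|_F$ for all $X\in\mathcal L$, and
\item the Lipschitz constant of $\nabla f$, in the Frobenius norm, on $\{X:\|X\|\le\beta+1\}$.
\end{itemize}
Then there is $\tau_0>0$, depending only on $\beta$, such that for $0<\tau\le\tau_0$ all iterates \eqref{eq:iteration} lie in $\mathcal L$ and
\[
\sum_{j=0}^{\infty}\|\grad f(X^{(j)})\|_{X^{(j)}}^2\le\frac2\tau\Bigl(f(X^{(0)})-\min_{\calM}f\Bigr).
\]
In particular, every accumulation point is critical, and among the first $\ell$ iterates the smallest squared gradient norm is at most $1/\ell$ times the right-hand side.
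\end{theorem}

{\it Proof}
Let $X\in\mathcal L$, and put $G=\calG_X(\nabla f(X))$ and $\sigma=\|G\|_X^2=\langle\nabla f(X),G\rangle$. The operator \eqref{eq:gcgrad} is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$, with norm at most $\mu=\beta^3+(1+\beta^3)^2$. Therefore $\|G\|_F^2\le\mu\sigma$ and $\|G\|_F\le\mu\beta$.

Take $\tau_0=1/(2\beta\mu(c+2))$ with $c$ from Proposition~\ref{prop:second}. Then $\tau\|G\|_F\le1/(2(c+2))$, and $\delta=\widehat{\RX}_X(-\tau G)-X$ satisfies
\[
\|\delta+\tau G\|_F\le c\tau^2\|G\|_F^2,\qquad\|\delta\|_F\le2\tau\|G\|_F\le1 .
\]
It follows that
\begin{align*}
f(X+\delta)&\le f(X)+\langle\nabla f(X),\delta\rangle+\tfrac\beta2\|\delta\|_F^2\\
&\le f(X)-\tau\sigma+\beta(c+2)\tau^2\mu\sigma\ \le\ f(X)-\tfrac\tau2\sigma .
\end{align*}
By induction, the iterates stay in the compact set $\mathcal L$, on which $f$ attains its minimum over $\calM$. Summing the decreases proves the claim.
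\qed

Polynomial retractions can also follow the quasi-geodesic of \cite[Sect.~4]{TAOS25} to any order. With $S_0=X^TAZ$ and $V_0=Z^TAZ$, that curve is
\[
\Gamma^{\mathrm{qgeo}}(t)=[X\;\;Z]\,\e^{t\Xi}\begin{bmatrix}I_k\\0\end{bmatrix}\e^{-tJS_0},\qquad\Xi=\begin{bmatrix}JS_0&-JV_0\\I_k&JS_0\end{bmatrix}.
\]

\begin{proposition}
Assume case (I) with $\nu\ge1$ and $n\ge3$. For every integer $q\ge1$, there is a polynomial retraction $\RX$, computed in $\log_2\lceil k/\nu\rceil+O(q)$ rounds, such that $\RX_X(tZ)$ and $\Gamma^{\mathrm{qgeo}}(t)$ have the same Taylor coefficients at $t=0$ up to order $2q$.
\end{proposition}

{\it Proof}
Let $\Omega'=((ZJ)\wedge X)A$ and $\Omega''=((-\frac12XJS_0J)\wedge X)A$. Since $S_0$ is skew-symmetric, direct multiplication gives $\Omega'[X\;\;Z]=[X\;\;Z]\Xi$ and $\Omega''X=-XJS_0$. Hence $\Gamma^{\mathrm{qgeo}}(t)=\e^{t\Omega'}\e^{t\Omega''}X$.

By Proposition~\ref{prop:split}, each of $\Omega'$ and $\Omega''$ is a sum of $N=s+4$ matrices $\Omega_i=(B_i\wedge W_i)A$ that are linear in $Z$. Yoshida's composition \cite{Yos90} gives a product of $2N3^{q-1}$ factors $\e^{\lambda t\Omega_i}$, with fixed real coefficients $\lambda$, that agrees with $\exp(t\sum_i\Omega_i)$ up to order $2q$. Each such factor equals $E(W_i,\lambda tB_i)$. We substitute these products for the two exponentials, set $t=1$, and evaluate the result by Lemma~\ref{lem:product}.
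\qed

\section{Examples}\label{sec:examples}
The following examples are in exact arithmetic. We report no floating-point experiments.

\paragraph{A hyperboloid}
Let $\calM=\{(u,v,w)^T:2uv+w^2=1\}$, and take the coordinate vectors as anchors $U,V,F$. At $X=F$, the tangent vectors are $Z=(a,b,0)^T$. Only step 3 of Algorithm~\ref{alg:split} contributes, with $B_U=-aF$ and $B_V=-bF$. We obtain
\[
\RX_X^{\mathrm{poly}}(Z)=\bigl(a,\ b-\tfrac12ab^2,\ 1-ab\bigr)^T,
\]
and indeed $2a(b-\frac12ab^2)+(1-ab)^2=1$ for all $a$ and $b$.

\paragraph{The model problems of \cite{TAOS25}}
The trace minimization problem there has $(p,\nu,k)=(750,250,500)$. Hence $s=2$, and \eqref{eq:retraction} has six factors and degree at most $12$. The Procrustes problem has $(p,\nu,k)=(375,125,500)$, which gives eight factors and degree at most $16$. In both cases, the evaluation in Theorem~\ref{thm:construction}\,ii) needs three doubling rounds. For comparison, the two manifolds have dimensions $374\,750$ and $124\,750$.

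\paragraph{Lorentzian signature}
Let $A=\diag(I_{n-1},-1)$ and $J=I_k$ with $n>2k$. Proposition~\ref{prop:lower} and Theorem~\ref{thm:construction} give $2k\le d_*\le2k+8$. A single negative eigenvalue thus makes a polynomial retraction possible, but every such retraction needs at least $1+\log_2k$ successive matrix products.

\section{Conclusions}\label{sec:concl}
Riemannian gradient descent on $\iSt_{A,J}(k,n)$, $n\ge3$, can be made entirely solving-free precisely when $A$ is indefinite. The generalized canonical metric supplies the gradient, which no constant metric can do, and \eqref{eq:retraction} supplies the retraction. The number of rounds of matrix products required is $\log_2\lceil k/\nu\rceil$ up to an additive constant. The least degree is determined up to an additive constant when $n\ge2k$. When $n<2k$, our bounds leave its leading term between $n/\nu$ and $2k/\nu$. Closing this gap, and comparing the new retractions with the existing ones in floating-point arithmetic, remain open.

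\begin{thebibliography}{99}
\bibitem{AP22} Ablin, P., Peyr\'e, G.: Fast and accurate optimization on the orthogonal manifold without retraction. In: Proc. AISTATS, PMLR 151 (2022)
\bibitem{AMS08} Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008)
\bibitem{AFKKZ13} Arzhantsev, I., Flenner, H., Kaliman, S., Kutzschebauch, F., Zaidenberg, M.: Flexible varieties and automorphism groups. Duke Math. J. 162, 767--823 (2013)
\bibitem{BAC19} Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. 39, 1--33 (2019)
\bibitem{CI01} Celledoni, E., Iserles, A.: Methods for the approximation of the matrix exponential in a Lie-algebraic setting. IMA J. Numer. Anal. 21, 463--488 (2001)
\bibitem{EAS98} Edelman, A., Arias, T.A., Smith, S.T.: The geometry of algorithms with orthogonality constraints. SIAM J. Matrix Anal. Appl. 20, 303--353 (1998)
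\bibitem{GSAS21} Gao, B., Son, N.T., Absil, P.-A., Stykel, T.: Riemannian optimization on the symplectic Stiefel manifold. SIAM J. Optim. 31, 1546--1575 (2021)
\bibitem{GSS24} Gao, B., Son, N.T., Stykel, T.: Optimization on the symplectic Stiefel manifold: SR decomposition-based retraction and applications. Linear Algebra Appl. 682, 50--85 (2024)
\bibitem{Gromov89} Gromov, M.: Oka's principle for holomorphic sections of elliptic bundles. J. Amer. Math. Soc. 2, 851--897 (1989)
\bibitem{HO89} Hahn, A.J., O'Meara, O.T.: The Classical Groups and K-Theory. Springer (1989)
\bibitem{JTZ20} Jin, P., Tang, Y., Zhu, A.: Unit triangular factorization of the matrix symplectic group. SIAM J. Matrix Anal. Appl. 41, 1630--1650 (2020)
\bibitem{Kai80} Kailath, T.: Linear Systems. Prentice-Hall (1980)
\bibitem{Kas07} Kassabov, M.: Symmetric groups and expander graphs. Invent. Math. 170, 327--354 (2007). Numbering as in arXiv:math/0505624
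\bibitem{PG26} Peng, Z., Gao, B.: Generalized quadratic matrix manifolds: Riemannian geometry and computations. arXiv:2610.28159 (2026)
\bibitem{Sato26} Sato, H.: Second-order geometry and Riemannian Newton-type methods for optimization on the indefinite Stiefel manifold. arXiv:2603.07133 (2026)
\bibitem{SVL89} Schreiber, R., Van Loan, C.: A storage-efficient WY representation for products of Householder transformations. SIAM J. Sci. Stat. Comput. 10, 53--57 (1989)
\bibitem{TAOS25} Tiep, D.V., An, D.T.V., Oanh, N.T.N., Son, N.T.: A generalized canonical metric for optimization on the indefinite Stiefel manifold. arXiv:2509.16113 (2025)
\bibitem{TS24} Tiep, D.V., Son, N.T.: A Riemannian gradient descent method for optimization on the indefinite Stiefel manifold. arXiv:2410.22068 (2024)
\bibitem{TS26} Tiep, D.V., Son, N.T.: Indefinite QR factorization based retraction and application to first-order optimization methods on the indefinite Stiefel manifold. arXiv:2612.03409 (2026)
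\bibitem{Yos90} Yoshida, H.: Construction of higher order symplectic integrators. Phys. Lett. A 150, 262--268 (1990)
\end{thebibliography}

\end{document}
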